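# Max $K$-armed bandit: the exact price of a reduction to classical bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achab et al. (2017) observed that a max $K$-armed bandit with second-order Pareto arms becomes a classical bandit once its rewards are left-censored. We determine how far this approach can be improved. When the best tail index is separated from the others by $\Delta$, every valid transformation of the rewards, even one acting on blocks, leaves gaps that are exponentially small in $1/\Delta$. We compute the exact exponent and construct a single transformation that attains it on all instances, improving exponentially on censoring. The exponent carries over to the extreme regret, whereas a direct strategy pays only a power of $1/\Delta$.

## 1 Introduction

In a stochastic bandit problem, a strategy $\pi$ selects at each round $t\le n$ an arm $I_t\in\{1,\dots,K\}$ and observes a reward $X_{I_t,t}$ with unknown law $\nu_{I_t}$. The classical objective is the sum of the rewards. In the *max $K$-armed bandit* of Cicirello and Smith (2005), also called the *extreme bandit*, only the largest reward counts. With $G_n^{(k)}=\max_{t\le n}X_{k,t}$ and $G_n^{(\pi)}=\max_{t\le n}X_{I_t,t}$, the expected extreme regret is
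$$\mathbb E[R_n]=\max_k\mathbb E[G_n^{(k)}]-\mathbb E[G_n^{(\pi)}].$$
Following Carpentier and Valko (2014), we consider *second-order Pareto* laws, whose survival function $S$ satisfies
$$|S(x)-Cx^{-\alpha}|\le C'x^{-\alpha(1+\beta)},\qquad x>0.\tag{1}$$
For $\alpha>1$, their Theorem 1 shows that the expected maximum of $n$ draws is equivalent to $(nC)^{1/\alpha}\Gamma(1-1/\alpha)$. For large $n$, the optimal arm $k^*$ is therefore the one with the smallest tail index $\alpha_*$.

Achab et al. (2017) sharpened the analysis of the ExtremeHunter algorithm of Carpentier and Valko. They also proposed a second approach. Suppose that the other indices exceed $\alpha_*$ by at least $\Delta$, and that the constants $C$ differ by a factor of at most $\kappa$. For small $\Delta$ and $u>(3\kappa)^{1/\Delta}$, their Lemma 6 shows that $k^*$ maximizes the mean of the censored reward $X\mathbb 1\{X>u\}$. A classical policy such as Robust UCB (Bubeck et al., 2013) then pulls suboptimal arms $O(\log n)$ times. They noted that this reduction requires knowledge of $\Delta$, and left its extreme regret open.

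Later work designed direct algorithms under weaker assumptions (Bhatt et al., 2021; Baudry et al., 2022). In forecast evaluation, Brehmer and Strokorb (2019) proved that expected scores cannot elicit a tail index on a convex class of laws. Their mixture argument does not apply when $C$ is bounded below, where reductions do exist. To our knowledge, neither a lower bound for reductions nor a better reduction than censoring was known.

We make three contributions.

- **A bound for all reductions.** Let the indices range over $[a,b]$, and normalize the transformed rewards by their $p$-th moment. Every reduction has gaps at most $\kappa^{-(\mathcal E(\alpha)-o(1))/\Delta}$ near index $\alpha$, where $\mathcal E$ is an explicit, positive, tent-shaped function (Theorem 3). For reductions acting on blocks of $m$ rewards, $\kappa$ is replaced by an explicit constant $\kappa_m>1$. If $b=\infty$, every reduction of single rewards must censor up to $\kappa^{1/\Delta}$ (Theorem 4).
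- **An optimal reduction.** One transformation attains $\mathcal E$ at all indices simultaneously (Theorem 5). Censoring has the strictly larger exponent $\alpha-a/p$.
- **The extreme regret.** The best reduction followed by the best classical policy has extreme regret $e^{\Theta(1/\Delta)}n^{1/\alpha_*-1}\log n$, and we find the constant in the exponent (Theorem 6). A direct strategy replaces the exponential factor by a power of $1/\Delta$ (Proposition 1).

Section 2 solves the extremal problem on which these results rest. Section 3 bounds the gaps of an arbitrary reduction, and Section 4 constructs the optimal one. Section 5 treats the extreme regret, and Section 6 illustrates the exponent. The more technical proofs are in the Appendix.

## 2 Analytic functions with forced growth: an extremal potential

Under a Pareto law, the mean of a transformed reward is an analytic function of $\alpha$. Since $C$ is unknown, this function must change by a constant factor whenever $\alpha$ moves by $\Delta$. We first determine how small this forces the function to be. Comparing with an extremal potential and discretizing its measure are classical methods (Saff and Totik, 1997). The main task is to find the right potential.

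Fix $0<s<a<\theta<b<r$, and let $\Sigma=\{z\in\mathbb C: s\le \operatorname{Re}z\le r\}$. Set
$$v(z)=\cos\frac{\pi(z-s)}{r-s},\qquad t(z)=\frac{2v(z)-v(a)-v(b)}{v(a)-v(b)},\qquad J(z)=\frac{1-t(\theta)t(z)}{t(z)-t(\theta)}.$$
The function $J$ maps the open upper half of $\Sigma$ to the upper half-plane. There we define, with the principal branch of the arcsine,
$$W(z)=\frac2\pi\operatorname{Re}\int_s^z\arcsin J(w)\,dw.$$
We extend $W$ to $\Sigma$ by continuity and by $W(\bar z)=W(z)$, and call it the *potential with parameters* $(s,a,\theta,b,r)$. We write
$$\tau=\frac{W(r)}{r-s},\qquad D=W(r)-W(\theta).$$
The Green function of the strip is $g(z,w)=-\log|B_w(z)|$, where
$$B_w(z)=\frac{\sin\omega(w-z)}{\sin\omega(z+\bar w-2s)},\qquad\omega=\frac{\pi}{2(r-s)}.$$
For $w$ in the interior of $\Sigma$, we have $|B_w|\le1$ on $\Sigma$, with equality on its boundary.

**Lemma 1** (Properties of the potential).

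1. $W$ is bounded and continuous on $\Sigma$, and harmonic in its interior off $[a,b]$. It equals $0$ on $\operatorname{Re}z=s$ and $W(r)$ on $\operatorname{Re}z=r$.
2. On $[s,r]$, $W$ is $1$-Lipschitz and depends continuously on the parameters. On $[a,b]$, $W(x)=W(\theta)-|x-\theta|<x-s$.
3. $D=\frac2\pi\int_b^r\arcsin J(x)\,dx-(b-\theta)$. This is strictly increasing in $\theta$ when the other parameters are fixed.
4. $W(z)=\tau(\operatorname{Re}z-s)+\int_a^b g(z,w)\rho(w)\,dw$, where $\rho=\frac{2}{\pi^2}\operatorname{arccosh}|J|$.
5. As $\delta\downarrow0$, $\partial_xW(x+i\delta)=\operatorname{sgn}(\theta-x)+O(\sqrt\delta/|x-\theta|)$, uniformly on $[a,b]\setminus\{\theta\}$.

For a real function $\Phi$, write $\Phi^\Delta(x)=\max\{\Phi(x-\Delta),\Phi(x+\Delta)\}$.

**Theorem 1** (Comparison bound). *Let $U>0$ and $0<\Delta<\min(a-s,\theta-a,b-\theta,r-b)$. Let $\Phi:\Sigma\to[0,1]$ be continuous, with $\log\Phi$ subharmonic in the interior. Assume that*
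$$\Phi^\Delta(x)>e^{U\Delta}\Phi(x)\quad\text{for }x\in[a,b],\tag{2}$$
$$\Phi(z)\le e^{-U(D+\Delta)}\Phi^\Delta(\theta)\quad\text{for }\operatorname{Re}z=r.\tag{3}$$
*Then $\Phi\le e^{-UW}$ on $\Sigma$.*

*Proof.* Let $\Psi=\Phi e^{UW}$, $M=\sup_\Sigma\Psi<\infty$ and $M_0=\max_{[a,b]}\Psi$. Apply (2) at a point where $M_0$ is attained. Since $W$ is $1$-Lipschitz, we get $M_0<M$.

On the left boundary line, $\Psi\le1$. On the right one, (3) gives
$$\Psi\le e^{U(W(\theta)-\Delta)}\Phi^\Delta(\theta)=\Psi^\Delta(\theta)\le M_0.$$
The function $\log\Psi$ is subharmonic off $[a,b]$ and bounded above. The maximum principle thus applies with no condition at infinity (Ransford, 1995, Section 3.6), and gives $M\le\max(1,M_0)$. As $M_0<M$, we conclude that $M\le1$. ∎

The next result, proved in the Appendix, provides functions that attain this bound on $[a,b]$.

**Theorem 2** (Extremal functions). *For all large $U$ there is a function $\Lambda$, analytic near $\Sigma$ and satisfying $\Lambda(\bar z)=\overline{\Lambda(z)}$, such that:*

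1. *$|\Lambda(z)|\le|z|^{-2}e^{-\tau U(\operatorname{Re}z-s)}$ on $\Sigma$;*
2. *$\Lambda'\le-U|\Lambda|$ on $[a,b]$;*
3. *$|\Lambda(x)|\ge e^{-UW(x)-o(U)}$, uniformly over $x\in[a,b]$ with $|x-\theta|\ge U^{-2}$.*

## 3 The gaps of an arbitrary reduction

### 3.1 Notation and preliminaries

Fix $1<a<b<\infty$, $\beta>0$, $\kappa>1$ and $C'\ge1$. Let $\mathcal P$ be the set of laws on $[0,\infty)$ that satisfy (1) for some $\alpha\in[a,b]$ and some $C\in I=[1/\kappa,1]$.

For $x<1$, both $S(x)$ and $Cx^{-\alpha}$ lie in $[0,x^{-\alpha}]$. Hence (1) needs checking only for $x\ge1$, and it implies
$$|S(x)-Cx^{-\alpha}|\le C'x^{-\sigma}\quad\text{for all }x>0\text{ and }\sigma\in[\alpha,(1+\beta)\alpha].\tag{4}$$

We also fix a block length $m\ge1$ and a moment order $p\in(1,2]$, and put $q=p/(p-1)$. The letter $c$ denotes positive constants that depend only on the fixed parameters and on the accuracy $\varepsilon$ in each statement. We write $x\wedge y=\min(x,y)$.

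**Definition 1.** A *$\Delta$-reduction* is a Borel map $\varphi:[0,\infty)^m\to\mathbb R$ whose means $\mu(\nu)=\int\varphi\,d\nu^{\otimes m}$ are finite on $\mathcal P$ and satisfy
$$\mu(\nu)>\mu(\nu')\quad\text{whenever }\nu,\nu'\in\mathcal P\text{ have indices }\alpha'\ge\alpha+\Delta.$$
It is *normalized* if $\int|\varphi|^p\,d\nu^{\otimes m}\le1$ for all $\nu\in\mathcal P$.

The first condition says that the optimal extreme arm has the largest transformed mean. The second is the moment bound required by Robust UCB, after rescaling. No monotonicity or regularity is assumed.

**Lemma 2** (Critical parameters). *Let $s_0=a/p$. There is $\theta_0\in(a,b)$, with $r_0=(1+\beta)\theta_0>b$, such that the potential with parameters $(s_0,a,\theta_0,b,r_0)$ has $D=0$. For this potential, $0<\tau<1/(1+\beta)$, and $W>0$ on $[a,b]$.*

Fix any such $\theta_0$. The *exponent* $\mathcal E$ is the restriction of this potential to $[a,b]$:
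$$\boxed{\ \mathcal E(\alpha)=\frac2\pi\int_{a/p}^a\arcsin J(x)\,dx+(\theta_0-a)-|\alpha-\theta_0|.\ }\tag{5}$$
Lemmas 1 and 2 give
$$0<\mathcal E(\alpha)<\alpha-a/p.\tag{6}$$
Theorems 3 and 5 will characterize $\mathcal E$, so $\theta_0$ is in fact unique.

The block length enters only through
$$\kappa_m=\coth^2\!\big(m\operatorname{artanh}\kappa^{-1/2}\big)>1.$$
For example, $\kappa_1=\kappa$ and $\kappa_2=(1+\kappa)^2/(4\kappa)$.

**Lemma 3.** *If a real polynomial of degree at most $m$ vanishes at $0$ and is positive on $I$, its maximum on $I$ is at least $\kappa_m$ times its minimum. Some such polynomial $Q$ satisfies $1\le Q\le\kappa_m$ on $I$.*

### 3.2 Exponentially small gaps

**Theorem 3** (Upper bound on the gaps). *Let $\varepsilon>0$. For all sufficiently small $\Delta$, every normalized $\Delta$-reduction satisfies*
$$|\mu(\nu)-\mu(\nu')|\le\kappa_m^{-(\mathcal E(\alpha)\wedge\mathcal E(\alpha')-\varepsilon)/\Delta}$$
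*for all $\nu,\nu'\in\mathcal P$ with indices $\alpha,\alpha'\in[a+\Delta,b-\Delta]$.*

*Proof.* By Lemma 1, lowering $\theta_0$ slightly to some $\theta$ makes $D$ negative. Next choose $s\in(s_0,a)$, $a'>a$ and $b'<b$, close to $s_0$, $a$ and $b$ respectively. We can do this so that the potential $W$ with parameters $(s,a',\theta,b',r_0)$ satisfies
$$D<0,\qquad|W-\mathcal E|\le\varepsilon/2\ \text{ on }[a,b].$$

Let $\delta_1$ be the Dirac mass at $1$ and let $\mathbf 1=(1,\dots,1)$. For $\operatorname{Re}z\ge s$, define the complex measure
$$\eta_z=zx^{-z-1}\mathbb 1\{x>1\}\,dx-\delta_1,$$
and set
$$P(\eta)=\int\varphi\,d(\delta_1+\eta)^{\otimes m}-\varphi(\mathbf 1),\qquad A(z)=\max_{C\in I}|P(C\eta_z)|.$$
For $\alpha\in[a,b]$ and $C\in I$, the law $\delta_1+C\eta_\alpha$ has survival function $Cx^{-\alpha}$ on $[1,\infty)$, so it belongs to $\mathcal P$. By Definition 1, any $\nu\in\mathcal P$ with index $\alpha\in[a+\Delta,b-\Delta]$ has its mean between those of $\delta_1+\eta_{\alpha+\Delta}$ and $\delta_1+\eta_{\alpha-\Delta}$. Therefore
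$$|\mu(\nu)-\varphi(\mathbf 1)|\le A^\Delta(\alpha).\tag{7}$$
We bound $A$ by checking the hypotheses of Theorem 1.

*Boundedness.* Let $\nu_0=\delta_1+\eta_a/\kappa$. The density of $\eta_z$ with respect to $\nu_0$ is bounded at the atom $1$, and has modulus at most $\kappa|z|x^{a-s}$ on $(1,\infty)$. Since $s>a/p$, we have $q(a-s)<a$. This density thus has norm at most $c|z|$ in $L^q(\nu_0)$.

Expand the product defining $P$ and apply Hölder's inequality under $\nu_0^{\otimes m}$. This gives $A(z)\le c_0|z|^m$, with $c_0$ independent of $\varphi$ and $\Delta$. By dominated convergence, $P(C\eta_z)$ is jointly continuous and analytic in $z$. Consequently
$$\Phi(z)=A(z)/(c_0|z|^m)$$
is continuous, takes values in $[0,1]$, and has a subharmonic logarithm.

*Condition (2).* Take $\Delta<\min(a'-a,b-b')$ and $x\in[a',b']$. The map $C\mapsto P(C\eta_x)$ is a real polynomial of degree at most $m$ that vanishes at $0$.

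If it takes the value $A(x)$ on $I$, Definition 1 gives $\min_{C\in I}P(C\eta_{x-\Delta})>A(x)$. Lemma 3 then yields $A(x-\Delta)>\kappa_mA(x)$. Otherwise it takes the value $-A(x)$, so $\max_{C\in I}P(C\eta_{x+\Delta})<-A(x)$ and $A(x+\Delta)>\kappa_mA(x)$. Since $(x+\Delta)^m\le e^{m\Delta}x^m$, condition (2) holds with
$$U=\Delta^{-1}\log\kappa_m-m.$$

*Condition (3).* Here we use the second-order term in (1). Fix $z$ with $\operatorname{Re}z=r_0$, and consider
$$\eta=u_0\eta_\theta+\frac{u_1\operatorname{Re}\eta_z+u_2\operatorname{Im}\eta_z}{|z|}$$
for $(u_0,u_1,u_2)$ in the box
$$\kappa^{-1}\le u_0\le\tfrac12(1+\kappa^{-1}),\qquad|u_1|,|u_2|\le\tfrac14\min(\kappa^{-1},1-\kappa^{-1}).$$
On $(1,\infty)$, $\eta$ has a nonnegative density and mass at most $1$. So $\delta_1+\eta$ is a probability law. For $x\ge1$, its survival function differs from $u_0x^{-\theta}$ by at most $x^{-r_0}\le x^{-(1+\beta)\theta}$. It therefore belongs to $\mathcal P$, with index $\theta$.

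Now $P(\eta)$ is a polynomial of degree at most $m$ in $(u_0,u_1,u_2)$. By (7), it is bounded by $A^\Delta(\theta)$ on the box. By equivalence of norms, its coefficients are bounded by $cA^\Delta(\theta)$. Its value at the complex point $(0,C|z|,iC|z|)$ is $P(C\eta_z)$. Hence $A(z)\le c|z|^mA^\Delta(\theta)$, and $\Phi(z)\le c\,\Phi^\Delta(\theta)$. Since $D<0$ and $U\to\infty$, condition (3) holds for small $\Delta$.

Theorem 1 now gives $A\le ce^{-UW}$ on $[a,b]$. By (7),
$$|\mu(\nu)-\mu(\nu')|\le A^\Delta(\alpha)+A^\Delta(\alpha')\le c\,e^{-U(\mathcal E(\alpha)\wedge\mathcal E(\alpha')-\varepsilon/2-\Delta)},$$
which implies the claim for small $\Delta$. ∎

**Remark 1.** Fixing two laws and letting $\Delta\to0$ shows that no normalized map is a reduction for every $\Delta$. Knowledge of the separation is thus necessary. Randomizing $\varphi$ does not help, because its conditional mean has the same gaps and, by Jensen's inequality, is still normalized.

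### 3.3 Left-censoring

Let $m=1$, $p<a$ and $\varphi(x)=x\mathbb 1\{x>u\}$. Integrating (1) gives
$$\mu(\nu)=\frac{C\alpha}{\alpha-1}u^{1-\alpha}\big(1+O(u^{-a\beta})\big),\qquad\sup_{\nu\in\mathcal P}\int\varphi^p\,d\nu=\Theta(u^{p-a}).$$
For small $\Delta$, the threshold $u=2\kappa^{1/\Delta}$ therefore yields a $\Delta$-reduction. After normalization, its gaps are $\kappa^{-(\alpha-a/p+o(1))/\Delta}$, where $\alpha$ is the smaller index. By (6), this falls exponentially short of the bound in Theorem 3.

The lemma of Achab et al. (2017), however, uses no upper bound on the indices. In that generality censoring is unavoidable.

**Theorem 4** (Rigidity). *Let $m=1$ and let the indices range over $[a,\infty)$. For every $\Delta>0$, every $\Delta$-reduction is constant almost everywhere on $(1,\kappa^{1/\Delta})$.*

*Proof.* Let $\psi(y)=\varphi(e^y)-\varphi(1)$ and
$$L(\alpha)=P(\eta_\alpha)=\alpha\int_0^\infty\psi(y)e^{-\alpha y}\,dy.$$
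Integrability at index $a$ gives $L(\alpha)=O(\alpha)$. Definition 1, applied to the laws $\delta_1+C\eta_\alpha$, gives
$$L(\alpha+\Delta)<\min\{\kappa L(\alpha),L(\alpha)/\kappa\}.$$
If $L(\alpha)\le0$ for some $\alpha$, then $|L(\alpha+j\Delta)|$ grows geometrically in $j$, which is impossible. Hence $0<L(\alpha)=O(e^{-U\alpha})$, with $U=\Delta^{-1}\log\kappa$.

We finish with a standard argument for the bounded moments theorem (Mikusiński, 1959). The function $h(z)=\int_0^U\psi(y)e^{(U-y)z}\,dy$ is entire, of exponential type, and bounded on $\operatorname{Re}z\le0$. It is also bounded on the positive axis, since for $x\ge a$,
$$h(x)=e^{Ux}L(x)/x-\int_U^\infty\psi(y)e^{(U-y)x}\,dy.$$
By the Phragmén–Lindelöf principle in the two right quadrants, $h$ is bounded, hence constant. It tends to $0$ at $-\infty$, so $h=0$. Uniqueness of Fourier transforms gives $\psi=0$ almost everywhere on $(0,U)$. ∎

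## 4 An optimal reduction

We return to $b<\infty$. The mean now has to vary quickly only on $[a,b]$, and cancellation achieves this more cheaply than censoring. The effect is related to superoscillation; see Tang et al. (2016).

**Theorem 5** (Matching construction). *Let $\varepsilon>0$. For all sufficiently small $\Delta$, there is a normalized $\Delta$-reduction such that*
$$\mu(\nu)-\mu(\nu')\ge\kappa_m^{-(\mathcal E(\alpha)\wedge\mathcal E(\alpha')+\varepsilon)/\Delta}$$
*for all $\nu,\nu'\in\mathcal P$ with indices $\alpha'\ge\alpha+\Delta$.*

*Proof.* We perturb the critical parameters in the opposite direction. By Lemmas 1 and 2, we can choose $\theta>\theta_0$ and then $s\in(0,s_0)$ so that the potential with parameters $(s,a,\theta,b,r_0)$ satisfies
$$D>0,\qquad0<\tau<1/(1+\beta),\qquad|W-\mathcal E|\le\varepsilon/2\ \text{ on }[a,b].$$
We claim that, on $[a,b]$,
$$\tau\big(\min\{(1+\beta)\alpha,r_0\}-s\big)\ge W(\alpha)+D.$$
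For $\alpha\ge\theta_0$, the left side equals $W(\theta)+D$, and $W(\theta)\ge W(\alpha)$. On $[a,\theta_0]$, the left side has slope less than $1$ while $W$ has slope $1$. This proves the claim.

Put $\zeta=\frac12\min(D,r_0-b)$ and $\sigma(\alpha)=\min\{(1+\beta)\alpha,r_0-\zeta\}$. Then
$$\alpha\le\sigma(\alpha)\le(1+\beta)\alpha,\qquad\tau(\sigma(\alpha)-s)\ge W(\alpha)+\zeta.\tag{8}$$

*The transformation.* Let $d$ be the least odd integer with $d\ge m$. Define $U$ by $dU=1+\Delta^{-1}\log\kappa_m$, and take $\Lambda$ from Theorem 2. For $1\le j\le d$, set $\psi_j(0)=0$ and
$$\psi_j(x)=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma}\Lambda(z)^jx^z\,\frac{dz}z,\qquad x>0.$$
This function is real. By Theorem 2(1) and Cauchy's theorem, it does not depend on $\sigma\in[s,r_0]$ and can be differentiated under the integral. Taking $\sigma=s$ and $\sigma=r_0$ gives, with $u=e^{j\tau U}$,
$$|\psi_j(x)|+|x\psi_j'(x)|\le c\,u^s\min\{(x/u)^s,(x/u)^{r_0}\}.\tag{9}$$
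Let $Q(C)=\sum_{j=1}^mQ_jC^j$ be the polynomial of Lemma 3, and define
$$\varphi(x_1,\dots,x_m)=\sum_{j=1}^mQ_j\,\psi_{d+1-j}(x_1)\prod_{i=2}^j\psi_1(x_i).$$
By (9), $|\varphi|\le c\prod_i(1+x_i^s)$. Since $ps<a$, dividing $\varphi$ by a constant independent of $\Delta$ normalizes it.

*Its means.* Let $\nu\in\mathcal P$ have parameters $(\alpha,C)$. Fubini's theorem and Mellin inversion give
$$\int\psi_j\,d\nu=\int_0^\infty\psi_j'(x)S(x)\,dx,\qquad\int_0^\infty\psi_j'(x)x^{-\alpha}\,dx=\Lambda(\alpha)^j.$$
Put $e_\alpha=e^{-U(W(\alpha)+\zeta)}$. Using (4), (9) and (8) in turn,
$$\Big|\int\psi_j\,d\nu-C\Lambda(\alpha)^j\Big|\le C'\int_0^\infty|\psi_j'(x)|\,x^{-\sigma(\alpha)}dx\le c\,u^{s-\sigma(\alpha)}\le c\,e_\alpha^j.$$
The constant is uniform because $a\le\sigma(\alpha)\le r_0-\zeta$. By independence,
$$\big|\mu(\nu)-Q(C)\Lambda(\alpha)^d\big|\le c\,e_\alpha\big(|\Lambda(\alpha)|+e_\alpha\big)^{d-1}.\tag{10}$$

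*Its gaps.* Let $\nu'$ have parameters $(\alpha',\tilde C)$ with $\alpha'\ge\alpha+\Delta$. Set $L=\Lambda^d$ and $M=\max\{|\Lambda(\alpha)|,|\Lambda(\alpha')|\}$. Since $d$ is odd, $L'\le-dU|L|$ on $[a,b]$. One of three cases therefore occurs:

- $0\le L(\alpha')\le e^{-\Delta}L(\alpha)/\kappa_m$;
- $0\le-L(\alpha)\le-e^{-\Delta}L(\alpha')/\kappa_m$;
- $L(\alpha')<0<L(\alpha)$.

As $1\le Q\le\kappa_m$ on $I$, each case gives
$$Q(C)L(\alpha)-Q(\tilde C)L(\alpha')\ge(1-e^{-\Delta})M^d.\tag{11}$$

By monotonicity, $M=\max_{[\alpha,\alpha']}|\Lambda|$. Each of $[\alpha,\alpha+\Delta]$ and $[\alpha'-\Delta,\alpha']$ contains a point at distance at least $\Delta/2\ge U^{-2}$ from $\theta$. Theorem 2(3) thus gives
$$M\ge e^{-U(W(\alpha)\wedge W(\alpha'))-o(U)}.$$
For small $\Delta$, both $e_\alpha$ and $e_{\alpha'}$ are then at most $Me^{-\zeta U/2}$. Combining (10) and (11),
$$\mu(\nu)-\mu(\nu')\ge\big(1-e^{-\Delta}-ce^{-\zeta U/2}\big)M^d\ge\tfrac12\Delta M^d.$$
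The factor $\Delta/2$ and the normalizing constant are $e^{o(1/\Delta)}$, so the result follows. ∎

## 5 Matching bounds on the expected extreme regret

An instance in $\mathcal P^K$ is *$\Delta$-separated* if $\alpha_k\ge\alpha_*+\Delta$ for all $k\ne k^*$. For such an instance, put
$$H=\max_{k\ne k^*}\big(\mathcal E(\alpha_*)\wedge\mathcal E(\alpha_k)\big),\qquad\overline R_n=\frac{\mathbb E[R_n]}{n^{1/\alpha_*-1}\log n}.$$
When the second smallest index is $\alpha_*+O(\Delta)$, we have $H=\mathcal E(\alpha_*)+O(\Delta)$.

Let $Z_n$ be the total number of suboptimal pulls. The next lemma converts bounds on $Z_n$ into bounds on the regret. Its first part extends to all strategies a decomposition that Baudry et al. (2022) gave for explore-then-commit.

**Lemma 4.** *Fix a $\Delta$-separated instance and integers $1\le N=N(n)=o(n)$. The following hold for any strategy as $n\to\infty$.*

1. *$\mathbb E[R_n]\le c\,n^{1/\alpha_*}\big(N/n+\mathbb P(Z_n>N)\big)$.*
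2. *If $\mathbb E[Z_n]=o(n^\lambda)$ for every $\lambda>0$ and $\mathbb P(Z_n\ge N)\to1$, then $\mathbb E[R_n]\ge\big(\frac{2^{-b}}{e\kappa}-o(1)\big)Nn^{1/\alpha_*-1}$.*

### 5.1 Strategies based on a reduction

Consider classical bandits whose rewards satisfy $\mathbb E|Y|^p\le2$. A policy, which may know the horizon, is *consistent* if on each of them its expected number of suboptimal pulls is $o(n^\lambda)$ for all $\lambda>0$. Replacing $2$ by any constant larger than $1$ leaves the exponents below unchanged.

A *reduced strategy* combines a normalized $\Delta$-reduction $\varphi$ with a consistent policy, run for $n'=\lfloor n/m\rfloor$ rounds. Each arm selected by the policy is pulled $m$ times, and the policy receives $\varphi$ of these $m$ rewards. The remaining pulls are arbitrary.

**Theorem 6** (Price of a reduction). *Fix $K\ge2$ and $\varepsilon>0$. The following hold for all sufficiently small $\Delta$.*

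1. *Every reduced strategy satisfies, on every $\Delta$-separated instance with indices in $[a+\Delta,b-\Delta]$,*
$$\liminf_{n\to\infty}\overline R_n\ge\kappa_m^{(qH-\varepsilon)/\Delta}.$$
2. *There is a reduced strategy, based on Robust UCB, that satisfies on every $\Delta$-separated instance*
$$\limsup_{n\to\infty}\overline R_n\le\kappa_m^{(qH+\varepsilon)/\Delta}.$$

*Proof.* Write $\gamma_k=\mu(\nu_{k^*})-\mu(\nu_k)$.

(1) We use the change of measure of Lai and Robbins (1985), with a remote atom as in Bubeck et al. (2013). Let $k$ attain the maximum defining $H$. By Theorem 3, $\gamma_k<1/4$ for small $\Delta$. Since $q\ge2$, the number $\xi=(2\gamma_k)^q$ is less than $\gamma_k$.

Define an alternative classical bandit $\mathbb P'$ as follows. Independently and with probability $\xi$, each transformed reward of arm $k$ is replaced by $\xi^{-1/p}$. The $p$-th moment stays at most $2$. The mean increases by at least $\xi^{1/q}-\xi>\gamma_k$, so arm $k$ becomes the unique optimal arm.

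Let $N=\lfloor(\log n')/(4\xi)\rfloor$, and let $\mathcal A$ be the event that the policy selects $k$ at most $N$ times. This event depends on arm $k$ only through its first $N$ transformed rewards. Hence
$$\mathbb P'(\mathcal A)\ge(1-\xi)^N\,\mathbb P(\mathcal A)\ge\mathbb P(\mathcal A)/\sqrt{n'}.$$
Consistency and Markov's inequality give $\mathbb P'(\mathcal A)=o(1/\sqrt{n'})$, so $\mathbb P(\mathcal A)\to0$. Lemma 4(2) yields $\liminf\overline R_n\ge c\gamma_k^{-q}$. We conclude by Theorem 3 with accuracy $\varepsilon/(2q)$.

(2) Take the reduction of Theorem 5 with accuracy $\varepsilon/(2q)$. We use Lemma 1 of Bubeck et al. (2013), applied to $Y$ and $-Y$. It states that, when $\mathbb E|Y|^p\le2$, the truncated mean of $j$ independent copies,
$$\hat\mu_j=\frac1j\sum_{i\le j}Y_i\,\mathbb 1\Big\{|Y_i|^p\le\frac{2i}{\log(1/\delta)}\Big\},$$
is within $w_j=4\cdot2^{1/p}(\log(1/\delta)/j)^{1/q}$ of $\mathbb EY$ with probability at least $1-2\delta$.

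Run Robust UCB with $\delta=(n')^{-3}$. It selects each arm once, and then an arm with the largest index $\hat\mu_j+w_j$, where $j$ is that arm's current count. With probability at least $1-2K/(n')^2$, all the confidence bounds hold. A suboptimal arm $k$ is then selected again only if $2w_j\ge\gamma_k$, hence at most $1+3(16/\gamma_k)^q\log n'$ times in all.

This argument applies to every classical bandit in the moment class, so the policy is consistent. Lemma 4(1) gives $\limsup\overline R_n\le c\sum_{k\ne k^*}\gamma_k^{-q}$, and Theorem 5 completes the proof. ∎

**Remark 2.** The bound $c\sum_k\gamma_k^{-q}$ holds for any normalized reduction, including censoring. For this tuning of Robust UCB, it supplies the extreme regret guarantee left open in Remark 2 of Achab et al. (2017).

### 5.2 Comparison with a direct strategy

The exponential cost is caused by the reduction. A standard tail index estimator (Carpentier and Kim, 2015) avoids it with the same prior knowledge.

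**Proposition 1.** *For $\Delta\le1$, an explore-then-commit strategy satisfies $\limsup_n\overline R_n\le cK\Delta^{-2-b/(a\beta)}$ on every $\Delta$-separated instance.*

*Proof.* Let $u=(20\kappa C'/\Delta)^{1/(a\beta)}$. By (1), $S(x)/(Cx^{-\alpha})$ is within $\Delta/20$ of $1$ for $x\ge u$. Pull each arm $N=\lceil c_1u^b\Delta^{-2}\log n\rceil$ times. Then commit to the arm minimizing $\log(\hat S(u)/\hat S(eu))$, where $\hat S$ is its empirical survival function.

For a large enough constant $c_1$, the multiplicative Chernoff bound shows that all $2K$ empirical probabilities have relative error at most $\Delta/20$, except with probability $4K/n$. Each index is then estimated within $4|\log(1-\Delta/20)|<\Delta/2$, so the strategy commits to $k^*$. Lemma 4(1) gives the result. ∎

## 6 Numerical illustration

Formula (5) simplifies at both ends of the range of $\beta$.

As $\beta\to0$, the inequality $r_0>b$ forces $\theta_0\to b$. Then $J\to1$ on $(s_0,a)$, and $\mathcal E(\alpha)\to\alpha-a/p$. The exponent of censoring is thus nearly optimal when the Pareto approximation is poor.

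As $\beta\to\infty$, write $A=a-s_0$ and $B=b-s_0$. Expanding the cosine gives
$$t(s_0+x)\to\frac{A^2+B^2-2x^2}{B^2-A^2}.$$
On $(b,r_0]$, the function $t$ is decreasing and $|J+t(\theta_0)|\le1/(|t|-1)$. Dividing the equation $D=0$ by $r_0$ therefore shows that $t(\theta_0)\to0$. Hence
$$\theta_0\to s_0+\sqrt{\frac{A^2+B^2}2},\qquad\mathcal E(a)\to\frac2\pi\int_0^A\arcsin\frac{B^2-A^2}{A^2+B^2-2x^2}\,dx.$$
Table 1 evaluates these limits in one example. The optimal exponent is largest at an interior index, whereas that of censoring increases throughout.

| Index $\alpha$ | $3$ | $\theta_0\approx3.87$ | $4.5$ |
|---|---|---|---|
| Censoring, $\alpha-a/p$ | $1.50$ | $2.37$ | $3.00$ |
| Optimal, $\mathcal E(\alpha)$ | $0.77$ | $1.64$ | $1.01$ |

*Table 1. Exponents for $[a,b]=[3,4.5]$, $p=2$ and $\beta\to\infty$.*

## 7 Conclusion

We have determined the exact exponential cost of reducing a max $K$-armed bandit to a classical one. On a bounded range of indices, censoring can be improved exponentially, and blocks help further through the constant $\kappa_m$. No reduction with a fixed block length reaches the polynomial cost of a direct strategy.

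These results concern transformations chosen before any reward is seen. Two extensions remain open: block lengths that grow with $1/\Delta$, and transformations that may be revised a limited number of times during play.

## A Appendix

### A.1 Proof of Lemma 1

The function $t$ decreases on $[s,r]$, with $t(a)=1$ and $t(b)=-1$. It maps the open upper half-strip to the lower half-plane. On the two vertical lines and on $[s,r]\setminus[a,b]$, it is real with $|t|>1$. Writing $t_0=t(\theta)\in(-1,1)$, we have
$$\frac{\partial J}{\partial t}=\frac{t_0^2-1}{(t-t_0)^2},\qquad\frac{\partial J}{\partial t_0}=\frac{1-t^2}{(t-t_0)^2}.\tag{12}$$
Thus $J\ge1$ on $[a,\theta)$ and $J\le-1$ on $(\theta,b]$. On the rest of the boundary of the half-strip, $-1<J<1$.

Let $F=\frac2\pi\arcsin J$. It is continuous on the closed upper half-strip except at $\theta$, where it grows logarithmically. It satisfies $|\operatorname{Re}F|\le1$, and it takes values in $(-1,1)$ on the boundary off $[a,b]$. On $[a,b]\setminus\{\theta\}$,
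$$F(x)=\operatorname{sgn}(\theta-x)+i\pi\rho(x).$$
In the upper half-strip, $\partial_xW=\operatorname{Re}F$ and $\partial_yW=-\operatorname{Im}F$.

*Parts 1 to 3.* Part 1 follows from these identities and Schwarz reflection. Integrating $\operatorname{Re}F$ along the real axis gives part 2 and the formula for $D$. Continuity in the parameters follows by dominated convergence. Since $t_0$ decreases with $\theta$, (12) shows that $J(x)$ increases with $\theta$ for $x>b$. Hence $D$ is strictly increasing.

*Part 4.* The jump of $\partial_yW$ across $[a,b]$ shows that the distributional Laplacian of $W$ is the measure $-2\pi\rho(x)\,dx$ on that segment. The logarithmic singularity of $F$ is integrable and contributes no atom. The Green potential of $\rho$ has the same Laplacian, and it is bounded and continuous because $\rho\in L^2$. The two sides of the claimed identity therefore differ by a bounded harmonic function that vanishes on both boundary lines. This difference is zero.

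*Part 5.* The function $h=1/J$ is analytic near $[a,b]$. On $[a,b]$ it takes values in $[-1,1]$, has the sign of $\theta-x$, and satisfies $|h(x)|\ge c|x-\theta|$.

Let $\chi(w)=\frac12(|1+w|-|1-w|)$. This function is $1$-Lipschitz and is the identity on $[-1,1]$. The formula $\sin(\operatorname{Re}\arcsin w)=\chi(w)$ gives
$$\sin\big(\tfrac\pi2\operatorname{Re}F\big)=\chi(h)/|h|.$$
At $x+i\delta$, the right side differs from $\operatorname{sgn}(\theta-x)$ by at most
$$\frac{2|h(x+i\delta)-h(x)|}{|h(x)|}=O\Big(\frac{\delta}{|x-\theta|}\Big).$$
The arcsine is $\frac12$-Hölder on $[-1,1]$ and $|x-\theta|$ is bounded, so the claim follows. ∎

### A.2 Proof of Theorem 2

Let $\delta=U^{-2/3}$. Define $w_j\in[a,b]$ by $U\int_a^{w_j}\rho=2j$, for $1\le j\le\lfloor\frac U2\int_a^b\rho\rfloor$. Let $\ell$ be the least odd integer above $c_1U^{2/3}$, with $c_1$ chosen below. Set
$$\Lambda(z)=z^{-2}e^{-\tau U(z-s)}B_\theta(z)^\ell\prod_jB_{w_j+i\delta}(z)B_{w_j-i\delta}(z).$$
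The symmetry and part 1 are immediate. On $[a,b]$, each conjugate pair of factors has a positive product, so $\Lambda(x)$ has the sign of $\theta-x$.

The distribution functions of $U\rho(w)\,dw$ and of the measure with mass $2$ at each $w_j$ differ by at most $2$. For $h\in C^1[a,b]$, integration by parts gives
$$\Big|U\int_a^bh\rho-2\sum_jh(w_j)\Big|\le2|h(b)|+2\int_a^b|h'|.$$
Apply this to $h(w)=g(x,w+i\delta)$ and to $h(w)=\partial_xg(x,w+i\delta)$. The first function is $-\frac12\log((x-w)^2+\delta^2)$ plus a smooth function of $(x,w,\delta)$. In both cases the right side is therefore $O(1/\delta)$, uniformly in $x\in[a,b]$.

Let $f=-\log|\Lambda|$. Using $g(x,w+i\delta)=g(x-i\delta,w)$ and Lemma 1(4), we obtain
$$f(x)=\ell g(x,\theta)+UW(x+i\delta)+O(U^{2/3}),\tag{13}$$
$$f'(x)=\ell\,\partial_xg(x,\theta)+U\partial_xW(x+i\delta)+O(U^{2/3}),\tag{14}$$
with error terms independent of $\ell$. The derivative
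$$\partial_xg(x,\theta)=\frac{\omega\sin(2\omega(\theta-s))}{\sin(\omega(\theta-x))\,\sin(\omega(x+\theta-2s))}$$
has the sign of $\theta-x$, and its modulus is at least $c_2/|x-\theta|$ for some $c_2>0$. By (14) and Lemma 1(5), there is a constant $c_3$ such that
$$\operatorname{sgn}(\theta-x)f'(x)\ge U+\frac{c_2\ell-c_3U^{2/3}}{|x-\theta|}.$$
Take $c_1=c_3/c_2$. Then $\Lambda'=-f'\Lambda\le-U|\Lambda|$ for $x\ne\theta$, and at $\theta$ by continuity. This is part 2.

Finally, $\ell g(x,\theta)=O(U^{2/3}\log U)$ when $|x-\theta|\ge U^{-2}$, and $W(x+i\delta)\to W(x)$ uniformly. Part 3 follows from (13). ∎

### A.3 Proof of Lemma 2

Take $s=s_0$ and $r=(1+\beta)\theta$. Then $D$ is continuous in $\theta$ on $(\max\{a,b/(1+\beta)\},b)$. We use the formula of Lemma 1(3).

As $\theta\uparrow b$, we have $t(\theta)\to-1$ and $J(x)\to1$ for $x>b$, so $D\to\beta b>0$. At the lower endpoint there are two cases. If $r\to b$, the integral tends to $0$. Otherwise $\theta\to a$, so $t(\theta)\to1$ and $J(x)\to-1$. In both cases $D$ has a negative limit. A zero $\theta_0$ therefore exists.

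For these parameters, Lemma 1(4) gives $\tau(r_0-s_0)=W(\theta_0)>\tau(\theta_0-s_0)$. Hence $\tau>0$, and the same representation shows that $W>0$ on $[a,b]$. By Lemma 1(2),
$$\tau<\frac{\theta_0-s_0}{(1+\beta)\theta_0-s_0}<\frac1{1+\beta}.\qquad∎$$

### A.4 Proof of Lemma 3

This is a form of Chebyshev's extremal property, which Wu and Yang (2019) use in a similar way. Let $T_m$ be the Chebyshev polynomial of degree $m$. Among polynomials $R$ of degree at most $m$ with $R(0)=1$, the least value of $\max_I|R|$ is
$$\frac1{T_m\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac1{\cosh(2m\operatorname{artanh}\kappa^{-1/2})}=\frac{\kappa_m-1}{\kappa_m+1}.$$
Suppose that $P(0)=0$ and that $P$ has range $[l,h]$ on $I$, with $l>0$. Taking $R=1-2P/(l+h)$ gives $h/l\ge\kappa_m$. Conversely, if $R$ is extremal, then $Q=\frac12(\kappa_m+1)(1-R)$ has the required properties. ∎

### A.5 Proof of Lemma 4

Generate $n$ independent rewards for each arm in advance, and reveal them in order as the arm is pulled. Let $M_j$ be the maximum of the first $j$ rewards of $k^*$, with $M_0=0$, and let $G=G_n^{(\pi)}$. For large $n$, $\mathbb E[R_n]=\mathbb E[M_n-G]$. Given the observed history, the $Z_n$ unrevealed rewards of $k^*$ are i.i.d. with law $\nu_{k^*}$.

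*Part 1.* On $\{Z_n\le N\}$, we have $M_n-G\le M_n-M_{n-N}$. By exchangeability, the position of a randomly chosen maximizer is uniform and independent of $M_n$. Hence $\mathbb E[M_n-M_{n-N}]\le(N/n)\mathbb E[M_n]$.

On $\{Z_n>N\}$, the difference $M_n-G$ is at most the largest unrevealed reward of $k^*$. Its conditional mean is at most $\mathbb E[M_n]$. We conclude with $\mathbb E[M_n]\le cn^{1/\alpha_*}$.

*Part 2.* We first bound the negative part of $M_n-G$. Let $y=(n/\log^2n)^{1/\alpha_*}$. Then
$$\mathbb E(G-M_n)_+\le\mathbb E[Z_n]\max_{k\ne k^*}\mathbb E(X_{k,1}-y)_++y\,\mathbb P(M_n<y).$$
By (1), the maximum on the right is $O(y^{1-\alpha_*-\Delta})$, and $\mathbb P(M_n<y)\le e^{-c\log^2n}$. The whole expression is thus $o(n^{1/\alpha_*-1})$.

For the positive part, let $x=n^{1/\alpha_*}$. The probability that all $Kn$ generated rewards are at most $x$ tends to $e^{-C_{k^*}}\ge e^{-1}$. So the event $\{Z_n\ge N,\ G\le x\}$ has probability at least $e^{-1}-o(1)$.

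Given any history in this event, some unrevealed reward of $k^*$ exceeds $2x$ with probability at least $(1-o(1))NC_{k^*}2^{-\alpha_*}/n$. In that case $M_n-G\ge x$. Therefore
$$\mathbb E(M_n-G)_+\ge\Big(\frac{2^{-b}}{e\kappa}-o(1)\Big)Nn^{1/\alpha_*-1}.$$
Subtracting the negative part completes the proof. ∎
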